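# Forgery by Omission: A Nearly Tight Quadratic Law for Poisoning Linear Gaussian Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When training data is signed by its source, an adversary cannot alter entries but can still withhold them. This work determines, up to logarithmic factors, how much that restriction can cost an adversary who attacks a linear Gaussian structural causal model (SCM). Suppose that some attack rewrites $k$ entries per record, in root mean square, and produces sub-Gaussian records with the covariance of a target SCM. We show that hiding $\tilde O(k^2)$ entries per record on average then makes the true data almost indistinguishable from target data with entries missing completely at random. This holds for every graph and every condition number. For a fixed sub-Gaussian constant, the $\tilde O$ hides only logarithms of the dimension, the accuracy, and the ratio between the two covariances.

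The exponent 2 is optimal. We construct ill-conditioned SCMs of bounded degree in which a set of edges can be deleted by rewriting $k$ entries per record. Yet the true SCM has a higher expected log-likelihood than the target under every missingness mechanism that hides fewer than $k^2/\mathrm{polylog}(k)$ entries on average.

## 1 Introduction and Threat Model

Koyuncu, Gittens, Yener and Yung [1] introduced *adversarial missingness* (AM) for settings in which signatures or audits rule out the modification of training data. An adversarial data provider holds records from a true SCM, hides some entries, and passes the rest to a modeler. The modeler treats the missingness as ignorable and fits an SCM by maximum likelihood. The adversary wants the fit to be a target SCM of its own choosing, while hiding few entries.

The premise of this model raises a question: **how much protection do the signatures buy?** Without them, the adversary could *forge*, that is, overwrite entries. With them, it can only *omit*. If omission always imitates forgery cheaply, signatures do little against poisoning. If it sometimes cannot, they are a defense whose value can be measured.

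The obvious imitation is to hide the entries that a forger would have changed. The remaining entries are then compatible with the target, but only under another non-ignorable mechanism. A modeler who ignores the mechanism does not fill in the forger's values, and an auditor who tests the missingness pattern may notice the attack.

This work answers the question in the worst case over linear Gaussian SCMs. That is the class singled out in [1] for its open problems on finite-sample attacks and on the trade-off between missingness rate and success. As in the rejection sampling attacks of [1], the adversary knows both SCMs and processes records independently.

**Contributions.** This work makes three contributions.

(i) It converts any forgery with sub-Gaussian output that rewrites $k$ entries per record into an AM attack that hides $\tilde O(k^2)$ entries (Theorem 1). On $N$ records, every learning algorithm and every test of the supplied data then behaves almost as it would on benignly incomplete data from the target. The cost depends only logarithmically on $N$.

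(ii) It obtains such an attack from a convex program of polynomial size. The program needs the two SCMs and samples of *where* the forger edits, but not the forged values (Corollary 1).

(iii) It proves that the quadratic loss is necessary up to logarithms, using ill-conditioned SCMs of in-degree two (Theorem 2). The lower bound covers every missingness mechanism, including those that make no attempt to look benign.

**Notation.** Unless stated otherwise, SCMs are centered linear Gaussian SCMs on $d$ variables with positive definite covariance. The true SCM $\theta_p$ has law $\mathcal N(0,\Sigma_p)$, and the target $\theta_\alpha$ has law $\mathcal N(0,\Sigma_\alpha)$. A missingness mechanism draws a set $M\subseteq[d]$ of hidden coordinates, conditionally on the record $X\sim\mathcal N(0,\Sigma_p)$. The modeler sees $M$ and the remaining subvector $X_o$. Marginal densities are written $\mathrm p(x_o;\theta)$, with value 1 if nothing is observed.

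The space of vectors supported on $T$ is $\mathbb R^T$, and $\operatorname{sym}A=(A+A^\top)/2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Background

Data is missing completely at random (MCAR) if $M$ is independent of $X$. It is missing at random (MAR) if the probability of each pattern depends only on the entries that the pattern reveals [3]. In discrete models, every observed-data law has a MAR explanation [4]. That fact does not say which complete-data laws an adversary can induce, or at what cost. MCAR, in contrast, has testable consequences [5].

The provable attacks in [1] use rejection sampling. They require a bounded density ratio, and the general version may hide most of the data. Lemma 1 of [1] gives a local version, but its claim for the pattern that hides the whole local set does not hold in general. The other variables are never hidden, so they keep their true marginal, which need not be the target's. We do not use that lemma. Later work learns attacks on other modelers by bilevel optimization and evaluates them empirically [2].

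The closest comparisons of omission and forgery come from robust statistics. Liu et al. [6] describe the power of coordinate-level adversaries through couplings with few disagreements. Diakonikolas et al. [7] prove that missing and corrupted coordinates give the same minimax error, up to constants, for regression with isotropic Gaussian covariates. See also [8, 9] for mixtures of MCAR and arbitrary mechanisms. The lower bounds in [6, 7] let *both* candidate distributions be masked adversarially, so hiding the disagreements of a coupling suffices. An AM attack must make the target win under the ignorable likelihood. Theorem 2 shows that this can be polynomially more expensive.

Several ingredients of our proofs have precedents. Lemma 2 bounds selection bias by entropy, as in Russo and Zou [10], and uses the Gaussian linearization of [11]. Moving along a path of distributions by local updates appears in the hybrid argument of [7] and in the Gibbs flow of [12]. The additional requirement here is that the updated set be nearly independent of the final record. Lemma 4 uses random hypergraphs near Feige's threshold for short even covers [13], together with walks in Kikuchi graphs [14, 15, 16].

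## 3 Formulation of Forgery and Omission

**Objective of the Modeler.** The modeler of [1] maximizes, up to a normalization that does not depend on $\theta$,
$$
J(\theta)=\mathbb E\,\log \mathrm p(X_o;\theta).
$$

**Goals of the Adversary.** The cost of a mechanism is $\mathbb E|M|$, so its missingness rate is $\mathbb E|M|/d$. We use a weak notion of success for the lower bound and a strong one for the attack.

- A mechanism is **$\delta$-successful** if $J(\theta)\le J(\theta_\alpha)+\delta$ for every SCM $\theta$.
- A mechanism is **$\delta$-stealthy** if $\mathrm D_{\rm KL}(\nu\,\|\,\mu)\le\delta$. Here $\nu$ is the law of $(M,X_o)$, and $\mu$ is the law of a record from $\theta_\alpha$ masked by some MCAR mechanism.

**Lemma 1 (Consequences of Stealth).** *A $\delta$-stealthy mechanism has the following properties.*

1. *It is $\delta$-successful.*
2. *The output of any algorithm on $N$ attacked records is within total variation $\sqrt{N\delta/2}$ of its output on $N$ records from $\mu$.*
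3. *Suppose that $\delta\le1/72$, that $J(\hat\theta)\ge J(\theta_\alpha)$, and that the variables in $\mathcal V$ are jointly observed with probability at least $1/3$. Then the $\mathcal V$-marginals of $\hat\theta$ and $\theta_\alpha$ are within total variation $6\sqrt\delta$.*

The proof is in Appendix A.

**The Forger.** A *forgery with tail constant $\sigma\ge1$* is a pair $(X,Y)$ such that $X\sim\mathcal N(0,\Sigma_p)$ and
$$
\mathbb E\,YY^\top=\Sigma_\alpha,\qquad 
\mathbb E\,e^{v^\top Y}\le e^{\sigma^2v^\top\Sigma_\alpha v/2}\quad\text{for all }v\in\mathbb R^d.
$$
Its *edit set* is $S=\{i:X_i\ne Y_i\}$. It has *size* $k\ge1$ if $\mathbb E|S|^2\le k^2$, which holds in particular if it never edits more than $k$ entries. It is *exact* if $Y\sim\mathcal N(0,\Sigma_\alpha)$, in which case $\sigma=1$.

The first condition says that the complete-data Gaussian likelihood is maximized by the target. The second excludes attacks that move the covariance through rare, enormous outliers.

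Finally, fix $K\ge2$ such that
$$
K^{-1}\Sigma_p\preceq\Sigma_\alpha\preceq K\Sigma_p. \tag{1}
$$
This compares the two SCMs with each other and does not restrict the condition number of either. Suppose that they are $\beta$-indistinguishable in the sense of [1], meaning that $\mathrm D_{\rm KL}(\mathcal N(0,\Sigma_p)\|\mathcal N(0,\Sigma_\alpha))\le\beta$. Each eigenvalue $x$ of $\Sigma_\alpha^{-1}\Sigma_p$ then satisfies $x-1-\log x\le2\beta$, so one may take $\log K=1+2\beta$.

## 4 Adversarial Missingness via Gibbs Sampling

**Theorem 1 (Omission Simulates Forgery).** *Assume (1), and let $(X,Y)$ be a forgery of size $k$ and tail constant $\sigma$. For $\delta\in(0,1)$, put*
$$
\Lambda=C\sigma^2\,\log(2d)\,\log K\,\log(\sigma dK/\delta).
$$
*There is a $\delta$-stealthy mechanism such that*
$$
\mathbb P(i\in M)\le\Lambda\Big(\mathbb E\big[|S|\,\mathbf 1\{i\in S\}\big]+d^{-2}\Big)\quad\text{for every }i.
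$$
*In particular, $\mathbb E|M|\le2\Lambda k^2$. A variable that the forger never edits is never hidden.*

Taking $\delta=N^{-2}$ in Lemma 1 gives a finite-sample guarantee against every modeler. The theorem also controls the maximizer of $J$ when the forger's edits are spread out. Suppose that $|S|\le k$ always, and that each variable is edited with probability at most $\gamma$, where $\Lambda(k\gamma+d^{-2})\le1/3$. Then every pair of variables is jointly observed with probability at least $1/3$. For $\delta\le 1/72$, every maximizer therefore matches all bivariate marginals of the target to within $6\sqrt\delta$.

The attack has two stages. The first writes the change in covariance as a sum of local pieces. Set
$$
\Delta=\Sigma_\alpha-\Sigma_p,\qquad \bar\Sigma=\tfrac12(\Sigma_p+\Sigma_\alpha),\qquad 
\|A\|_{\bar\Sigma}=\|\bar\Sigma^{-1/2}A\bar\Sigma^{-1/2}\|_F.
$$
Call a matrix *$T$-local* if its rows outside $T$ vanish.

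**Lemma 2 (Forgeries Decompose Locally).** *For a forgery with tail constant $\sigma$, and each $T$ with $\pi_T=\mathbb P(S=T)>0$, let*
$$
\bar A_T=\mathbb E\big[(Y-X)(X+Y)^\top\mid S=T\big].
$$
*Then $\bar A_T$ is $T$-local, $\Delta=\sum_T\pi_T\operatorname{sym}\bar A_T$, and*
$$
\|\bar A_T\|_{\bar\Sigma}\le32\sigma^2\big(|T|+\log(1/\pi_T)\big).
$$

The second stage starts from any finite decomposition
$$
\Delta=\sum_j\operatorname{sym}A_j,\qquad A_j\text{ is }T_j\text{-local},\qquad b_j=\|A_j\|_{\bar\Sigma}, \tag{2}
$$
from which zero terms are discarded. Let $p_t$ be the centered Gaussian density with covariance $\Sigma_t=\Sigma_p+t\Delta$, and put $\Theta_t=\Sigma_t^{-1}$. For a parameter $L>0$, define
$$
h_j(t,x)=\tfrac12\big(x^\top\Theta_tA_j\Theta_tx-\operatorname{tr}(A_j\Theta_t)\big),
$$
$$
g(t)=\min\Big\{K,\frac1{\min(t,1-t)}\Big\},\qquad \lambda_j(t)=2Lb_jg(t).
$$
Let $a_j(t,x)$ be $\lambda_j(t)-h_j(t,x)$, clipped to the interval $[0,2\lambda_j(t)]$.

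> **Algorithm 1 (Gibbs masking).** The input is a record $X$.
>
> 1. Make a private copy $\tilde X=X$, and set $M=\emptyset$.
> 2. As $t$ runs from 0 to 1, let block $j$ fire at rate $a_j(t,\tilde X)$. When it fires, add $T_j$ to $M$, and redraw $\tilde X_{T_j}$ from its conditional law under $p_t$ given the rest of $\tilde X$.
> 3. Release the entries of $X$ outside $M$.

Up to the clipping error, the rates make the private copy follow the path $p_t$ while remaining independent of $M$. At the end, the copy looks like a target record, and it agrees with the true record on every released entry.

**Lemma 3 (Gibbs Masking).** *Assume (1) and (2), and let $b=\sum_jb_j$. For each $\delta\in(0,1)$, there is a choice of $L$ for which Algorithm 1 is $\delta$-stealthy and*
$$
\mathbb P(i\in M)\le C\log K\,\log\frac{(1+b)dK}{\delta}\sum_{j:\,i\in T_j}b_j.
$$

Together, the lemmas explain the square. Imitating one edit of $k$ entries takes $\tilde O(k)$ firings, each of which hides about $k$ entries.

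A forger may have exponentially many edit sets, but polynomially many suffice.

**Corollary 1.** *In the setting of Theorem 1, draw $d^4$ independent edit sets. With probability at least $9/10$, a second-order cone program of size $\mathrm{poly}(d)$, built from these sets and the two covariances, yields a $\delta$-stealthy mechanism with $\mathbb E|M|\le C\Lambda k^2$. The mechanism can be run with at most $C\Lambda k^2$ proposed Gibbs updates per record on average.*

The results of this section are proved in Appendix B.

## 5 A Matching Lower Bound via Sparse Codes

**Theorem 2 (The Square Is Necessary).** *For every sufficiently large even $r$, there is a linear Gaussian SCM $\theta_p$ on $d\le r^{17}$ variables, with in-degree at most 2 and out-degree at most 5, and a set of $r/2$ of its edges, for which the following holds. Let $\theta_\alpha$ be the SCM closest to $\theta_p$ in KL-divergence on the graph with these edges deleted. Then (1) holds with $K=100$, the KL-divergence is at most $r$, and:*

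1. *There is an exact forgery of size $k=Cr\log^3r$. It edits at most $k$ entries with probability at least $1-d^{-2}$.*
2. *Every missingness mechanism with $\mathbb E|M|\le cr^2/\log r$ satisfies $J(\theta_p)\ge J(\theta_\alpha)+r/5$.*

For any fixed $\delta\in(0,1)$, the cheapest $\delta$-successful attack on these SCMs therefore hides between $\Omega(k^2/\log^7k)$ and $O(k^2\log^2k)$ entries per record. The same is true of the cheapest $\delta$-stealthy attack.

The construction separates two kinds of control over $r$ distinguished variables. A forger can move them by almost any desired vector with $\tilde O(r)$ edits, because it chooses the edit set to suit the vector. However, any *one* set of $\tilde O(r)$ hidden entries conceals only polylogarithmically many of their dimensions. The following code provides both properties.

**Lemma 4.** *For all sufficiently large $r$, there is a matrix $H$ with entries in $\{0,\pm1\}$, with $4r^8$ rows and $m\in[r^{14},r^{16})$ columns, and with four nonzero entries per column, such that:*

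*(a) Every $\zeta\in\{0,1\}^r$ is the restriction $w_{[r]}$ of some $w\in\ker H$ with at most $Cr\log r$ nonzero entries.*

*(b) If $|T|\le r^2$, then $\dim(\ker H\cap\mathbb R^T)\le C|T|(\log r)/r$.*

Lemma 4 is proved in Appendix C, and Theorem 2 in Appendix D. The next three observations describe the scope of the two theorems. They are proved in Appendix E.

**Small KL-divergence.** The bound of Theorem 1 stays nearly tight for $\beta\le1/2$, if the target changes noise variances and the forgery need not be exact. For arbitrarily large $k$, there are examples with $\sigma^2=2$ and $d\le\mathrm{poly}(k)$ in which every $\frac1{10}$-successful mechanism hides at least $ck^2/\log^7k$ entries on average.

**Conditioning.** If both covariances have eigenvalues in $[1/\kappa,1]$, Lemma 3 also gives a $\delta$-stealthy mechanism of cost $O(\kappa\Lambda k)$. Any family with a polynomial gap between omission and forgery, and with $\Lambda$ polylogarithmic in $k$, must therefore be ill-conditioned.

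**Non-Gaussian SCMs.** No such law holds for all SCMs. For $d\ge100$ independent bits, a target can have an exact forgery of size 1 while every $\frac1{10}$-successful mechanism hides more than $d/10$ entries on average.

## 6 Conclusion

For linear Gaussian SCMs and forgeries with sub-Gaussian output, restricting the adversary to omission at most squares the number of entries it must touch, up to logarithmic factors. Some SCMs force this loss. In the worst case, testing the supplied data for MCAR adds no more than logarithmic factors to the protection.

Several questions remain. (1) Our lower bound takes a noise parameter sufficiently small without quantifying it. Does a polynomial condition number suffice? (2) Theorem 2 deletes many edges and concerns a specified target. What is the largest gap for a single edge, or when any fit lacking the edges counts as success? (3) Does a polynomial law hold for linear SCMs with non-Gaussian noise?

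## Appendix A: Consequences of Stealth

*Proof of Lemma 1.* Let $\omega$ be the law of the MCAR mask, and put $\mu_\theta(M,x_o)=\omega(M)\,\mathrm p(x_o;\theta)$. Part 1 follows from
$$
J(\theta)-J(\theta_\alpha)=\mathrm D_{\rm KL}(\nu\|\mu_{\theta_\alpha})-\mathrm D_{\rm KL}(\nu\|\mu_\theta)\le\delta.
$$
Part 2 follows from additivity of KL-divergence and Pinsker's inequality.

For part 3, the same identity gives $\mathrm D_{\rm KL}(\nu\|\mu_{\hat\theta})\le\delta$. Hence $\mathrm{TV}(\mu_{\hat\theta},\mu_{\theta_\alpha})\le\sqrt{2\delta}$. This distance is at least $\omega(M\cap\mathcal V=\emptyset)$ times the distance between the $\mathcal V$-marginals. By Pinsker's inequality, $\omega(M\cap\mathcal V=\emptyset)\ge\frac13-\sqrt{\delta/2}\ge\frac14$, and $4\sqrt2<6$. ∎

## Appendix B: Gibbs Sampling for Adversarial Missingness

*Proof of Lemma 2.* On the event $S=T$, the vector $Y-X$ is supported on $T$, so $\bar A_T$ is $T$-local. The decomposition follows from
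$$
\operatorname{sym}\big((Y-X)(X+Y)^\top\big)=YY^\top-XX^\top .
$$

For the norm bound, consider a random vector $Z$ with $\mathbb Ee^{v^\top Z}\le e^{\sigma^2\|v\|^2}$ for all $v$. Let $G$ have singular values $s_i\le1$, and let $\xi\sim\mathcal N(0,I)$ be independent of $Z$. Then
$$
\mathbb Ee^{\|GZ\|^2/(8\sigma^2)}
=\mathbb Ee^{\xi^\top GZ/(2\sigma)}
\le\mathbb Ee^{\|G^\top\xi\|^2/4}
=\prod_i(1-s_i^2/2)^{-1/2}
\le e^{\|G\|_F^2}.
$$
By Jensen's inequality, every event $\mathcal E$ of positive probability satisfies
$$
\mathbb E\big[\|GZ\|^2\mid\mathcal E\big]\le8\sigma^2\Big(\|G\|_F^2+\log\frac1{\mathbb P(\mathcal E)}\Big). \tag{3}
$$
Since $\Sigma_p,\Sigma_\alpha\preceq2\bar\Sigma$, this applies to both $X'=\bar\Sigma^{-1/2}X$ and $Y'=\bar\Sigma^{-1/2}Y$.

We have $\bar A_\emptyset=0$, so let $T\neq\emptyset$. Let $\Pi$ be the orthogonal projection onto $\bar\Sigma^{-1/2}\mathbb R^T$. Then $\|\Pi\|_F^2=|T|$, and $Y'-X'=\Pi Y'-\Pi X'$ on the event $S=T$. For any $G$ with $\|G\|_F=1$,
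$$
\begin{aligned}
\big\langle\bar\Sigma^{-1/2}\bar A_T\bar\Sigma^{-1/2},G\big\rangle
&=\mathbb E\big[(\Pi Y'-\Pi X')^\top(GX'+GY')\mid S=T\big]\\
&\le32\sigma^2\big(|T|+\log(1/\pi_T)\big).
\end{aligned}
$$
The inequality applies Cauchy–Schwarz and (3) to each of the four products. Taking the supremum over $G$ proves the lemma. ∎

*Proof of Lemma 3.* Choose
$$
\eta=\Big(\frac{\delta}{8dK}\Big)^4,\qquad L=\log\frac{6(1+b)\log K}{\eta}.
$$
Then $L\le C\log((1+b)dK/\delta)$. We also have $\int_0^1g=2+2\log(K/2)\le3\log K$.

**Step 1: two identities.** Differentiating the Gaussian density and using (2) gives
$$
\partial_t\log p_t=\sum_jh_j. \tag{4}
$$
The vector field $x\mapsto A_j\Theta_tx$ takes values in $\mathbb R^{T_j}$, and $p_th_j=-\frac12\operatorname{div}(p_tA_j\Theta_tx)$. Integrating over the coordinates in $T_j$ therefore gives
$$
\int p_t(x)h_j(t,x)\,dx_{T_j}=0. \tag{5}
$$

**Step 2: the clipping error.** The matrix $\Sigma_t$ dominates both $\min(t,1-t)\bar\Sigma$ and $\bar\Sigma/K$. Thus $\Sigma_t\succeq\bar\Sigma/g(t)$, and
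$$
\|\Sigma_t^{-1/2}A_j\Sigma_t^{-1/2}\|_F\le B:=b_jg(t).
$$
Under $p_t$, the variable $h_j$ therefore has the law of $\frac12\sum_is_i(\xi_i^2-1)$, with independent standard normal $\xi_i$ and $\sum s_i^2\le B^2$.

For $|y|\le1/4$, we have $\mathbb Ee^{y(\xi_i^2-1)}\le e^{2y^2}$. Hence $\mathbb E_{p_t}e^{\pm h_j/(2B)}\le e^{1/8}$. The inequality $y_+\le2Be^{y/(2B)-1}$ now gives
$$
\mathbb E_{p_t}(|h_j|-\lambda_j)_+\le2Be^{-L}.
$$
Summing and integrating,
$$
\int_0^1\sum_j\mathbb E_{p_t}(|h_j|-\lambda_j)_+\,dt\le6be^{-L}\log K\le\eta. \tag{6}
$$

**Step 3: the joint law of the copy and the mask.** The pair $(\tilde X,M)$ is a Markov jump process with bounded rates. Its forward operator at time $t$ acts on densities $u$ by
$$
(\mathcal F_au)(x,M)=\sum_j\Big[p_t(x_{T_j}\mid x_{-T_j})\!\!\sum_{M':\,M'\cup T_j=M}\!\int a_j(t,x')u(x',M')\,dx'_{T_j}-a_j(t,x)u(x,M)\Big],
$$
where $x'$ agrees with $x$ outside $T_j$. The expression is linear in $a$ and also makes sense for signed rates. It satisfies $\|\mathcal F_au\|_1\le2\sum_j\|a_ju\|_1$.

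Let $\omega_t$ be the law of the union of the blocks fired by time $t$, when the blocks fire independently at the deterministic rates $\lambda_j$. Put
$$
u_t(x,M)=p_t(x)\omega_t(M),\qquad a_j^\circ=\lambda_j-h_j.
$$
By (5) and then (4),
$$
\begin{aligned}
\mathcal F_{a^\circ}u_t
&=p_t\sum_j\lambda_j\Big(\sum_{M':\,M'\cup T_j=M}\omega_t(M')-\omega_t(M)\Big)+\omega_t(M)\,p_t\sum_jh_j\\
&=p_t\,\partial_t\omega_t+\omega_t\,\partial_tp_t=\partial_tu_t.
\end{aligned}
$$

Thus $u_t$ solves the forward equation of the actual process with the extra source term $\mathcal F_{a^\circ-a}u_t$. The actual density $v_t$ starts from $v_0=u_0$. If $U_{t,1}$ denotes the transition operator from time $t$ to time 1, Duhamel's formula gives
$$
u_1-v_1=\int_0^1U_{t,1}\mathcal F_{a^\circ-a}u_t\,dt.
$$
Transition operators contract $L^1$, and $|a_j^\circ-a_j|=(|h_j|-\lambda_j)_+$. By (6), $\mathrm{TV}(u_1,v_1)\le\eta$.

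The copy agrees with $X$ outside $M$. Hence the law $\nu$ of the released record is within total variation $\eta$ of $\omega_1(M)\,\mathrm p(x_o;\theta_\alpha)$.

**Step 4: from total variation to KL-divergence.** Put
$$
\omega=(1-\eta)\omega_1+\eta2^{-d},\qquad \mu(M,x_o)=\omega(M)\,\mathrm p(x_o;\theta_\alpha).
$$
Then $\mathrm{TV}(\nu,\mu)\le2\eta$, so the set $\mathcal B=\{\nu>2\mu\}$ has $\nu(\mathcal B)\le4\eta$. Outside $\mathcal B$, we have $\nu\log(\nu/\mu)\le2(\nu-\mu)_+$, which integrates to at most $4\eta$.

Every missingness mechanism satisfies $\nu(M,x_o)\le\mathrm p(x_o;\theta_p)$. By (1), and because the quadratic form of a Gaussian marginal is at most that of the full vector,
$$
\log\frac\nu\mu(M,X_o)\le\log\frac{2^d}\eta+\frac d2\log K+\frac K2X^\top\Sigma_p^{-1}X.
$$
The right side has $L^2$ norm at most $\log(1/\eta)+2dK$. Cauchy–Schwarz on $\mathcal B$ gives
$$
\mathrm D_{\rm KL}(\nu\|\mu)\le4\eta+2\sqrt\eta\,\big(\log(1/\eta)+2dK\big)\le8dK\eta^{1/4}=\delta.
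$$

**Step 5: the cost.** Block $j$ fires at most $\int_0^12\lambda_j\le12Lb_j\log K$ times in expectation. Summing over the blocks that contain $i$ completes the proof. ∎

*Proof of Theorem 1.* Apply Lemma 3 to the matrices $\pi_T\bar A_T$. The entropy of $S$ is at most $d\log2$, so Lemma 2 gives $b\le64\sigma^2d$.

For all $\pi,y>0$, we have $\pi\log(1/\pi)\le\pi\log(1/y)+y$. Taking $y=(2d)^{-2|T|}$ gives
$$
\sum_{T\ni i}\pi_T\Big(|T|+\log\frac1{\pi_T}\Big)
\le4\log(2d)\,\mathbb E\big[|S|\mathbf 1\{i\in S\}\big]+\sum_{j\ge1}\frac{d^{j-1}}{(2d)^{2j}}. \tag{7}
$$
The last sum is at most $d^{-2}$. This proves the bound on $\mathbb P(i\in M)$, and summing over $i$ bounds $\mathbb E|M|$. The last assertion holds because $M$ is a union of edit sets of positive probability. ∎

*Proof of Corollary 1.* We may assume $k\le d$. Let $T_1,\dots,T_n$ be the sampled sets, where $n=d^4$, and let $T_0=[d]$. Minimize
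$$
\sum_{j=0}^n|T_j|\,\|A_j\|_{\bar\Sigma}
$$
over all decompositions (2) with these sets. This is a second-order cone program.

One feasible point is $A_j=\bar A_{T_j}/n$ for $j\ge1$, with $A_0=\Delta-\sum_{j\ge1}\operatorname{sym}A_j$. By Lemma 2 and (7), the terms with $j\ge1$ have total expectation at most $C\sigma^2k^2\log(2d)$.

There are $2^d$ subsets of $[d]$, so $\mathbb P(\log(1/\pi_S)>d\log2+y)\le e^{-y}$. Lemma 2 then gives $\mathbb E\|\bar A_S\|_{\bar\Sigma}^2\le C\sigma^4d^2$. The matrix $A_0$ is an average of $n$ independent centered matrices, so $\mathbb E[d\|A_0\|_{\bar\Sigma}]\le C\sigma^2$.

By Markov's inequality, the optimum is at most $C\sigma^2k^2\log(2d)$ with probability at least $9/10$. The optimum also bounds $b$, so Lemma 3 gives the stated cost. To run the mechanism, propose block $j$ at rate $2\lambda_j$ and accept with probability $a_j/(2\lambda_j)$. Step 5 above bounds the expected number of proposals. ∎

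## Appendix C: Construction of the Code

*Proof of Lemma 4.* Set
$$
n=r^8,\qquad \ell=\lceil16r\log_2r\rceil,\qquad m=576\,\ell\,r^{14},\qquad s=\Big\lfloor\frac{n^2}{6000m}\Big\rfloor .
$$
For large $r$, we have $m<r^{16}$ and $s\ge cr/\log r$. Moreover,
$$
2^\ell\ge r^{16r}\ge\max\{(m+1)^r,(4n)^r\}. \tag{8}
$$

Take four disjoint parts of $n$ vertices each. Each of $m$ hyperedges independently chooses one uniform vertex from each part. Its column in $H$ has $+1$ at its first two vertices and $-1$ at its last two. We show that (b) holds with positive probability. We then show that (a) holds for every outcome, after reordering columns and changing their signs. These operations preserve (b).

**Property (b).** Call a nonempty set $T$ of hyperedges *closed* if no vertex lies in exactly one member of $T$. Link two members of $T$ if they are the only members containing some vertex. We claim that, with positive probability,

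> $(\ast)$ every closed $T$ with $|T|\le r^2$ has a linked component of more than $s$ hyperedges.

Suppose that $T$ violates $(\ast)$. Write $t=|T|$ and $u=\min(t,s)$. Greedily pack its components into at most $\lceil t/s\rceil$ groups, each of size at most $2u$. The number of choices for $T$ and its grouping is at most
$$
\binom mt\lceil t/s\rceil^t\le(2em/u)^t.
$$

Fix such a choice and one of the four parts. We bound the probability that no vertex in this part has degree one in $T$, and that each vertex of degree two joins hyperedges in the same group. List the hyperedges in increasing order. Give a hyperedge type 0 if it is the first at its vertex, type 1 if it is the second at a vertex of degree two, and type 2 otherwise.

Suppose that there are $t_1$ hyperedges of type 1 and $t_2$ of type 2. There are then at most $t_1+t_2/2$ of type 0, so $t_1+3t_2/4\ge t/2$. A hyperedge of type 1 must repeat an earlier vertex from its own group. A hyperedge of type 2 must repeat some earlier vertex. Since $t/n\le n^{-3/4}$, each assignment of types contributes probability at most
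$$
(2u/n)^{t_1}(t/n)^{t_2}\le(2u/n)^{t_1+3t_2/4}\le(2u/n)^{t/2}.
$$

There are at most $3^t$ assignments, and the four parts are independent. Therefore $(\ast)$ fails with probability at most
$$
\sum_{t=1}^{r^2}\Big(\frac{2em}u\Big)^t81^t\Big(\frac{2u}n\Big)^{2t}
\le\sum_{t\ge1}\Big(\frac{648e\,ms}{n^2}\Big)^t
\le\sum_{t\ge1}0.3^t<1 .
$$

Fix an outcome satisfying $(\ast)$. Let $|T|\le r^2$, and suppose that $\mathcal C_T=\ker H\cap\mathbb R^T$ is nonzero. The union of the supports of its vectors is closed, so it has a component $T'$ with $|T'|>s$. Every vector in $\mathcal C_T$ has constant absolute value on $T'$. Setting one coordinate of $T'$ to zero therefore sets all of them to zero, and
$$
\dim\mathcal C_T\le1+\dim\mathcal C_{T\setminus T'}.
$$
Induction gives $\dim\mathcal C_T\le|T|/s$, which is (b).

**Property (a).** Form a multigraph whose nodes are the $r$-subsets of the $4n$ vertices. Join $A$ and $B$ by an edge with label $j\in[m]$ if $\mathbf 1_B-\mathbf 1_A$ is column $j$ of $H$ or its negative. The edges with a given label form a matching of size $\binom{4n-4}{r-2}$. The ratio of edges to nodes is
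$$
m\,\frac{r(r-1)(4n-r)(4n-r-1)}{4n(4n-1)(4n-2)(4n-3)}\ge\frac{mr^2}{64n^2}=9\ell.
$$
Repeatedly deleting nodes of degree less than $9\ell$ therefore leaves a nonempty subgraph of minimum degree at least $9\ell$.

Fix a node $A$ of this subgraph. At least $(8\ell)^\ell$ walks of length $\ell$ start at $A$ and use distinct labels. Recording the signs of its steps, a walk ending at $B$ gives a vector $y\in\{0,\pm1\}^m$ with $\ell$ nonzero entries and $Hy=\mathbf 1_B-\mathbf 1_A$. A walk is determined by its sequence of labels, so each $y$ arises at most $\ell!\le\ell^\ell$ times. This gives at least $8^\ell$ distinct vectors. By (8), at least $4^\ell$ of them have the same endpoint.

A uniformly random sign vector agrees with a given $y$ on its support with probability $2^{-\ell}$. After changing the signs of suitable columns, we thus have a family of at least $2^\ell$ sets $F\subseteq[m]$, each of size $\ell$, with the same value of $H\mathbf 1_F$.

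The Sauer–Shelah lemma [17] states that a family of more than $\sum_{i<r}\binom mi$ subsets of $[m]$ has all $2^r$ possible intersections with some $r$-element set. By (8), our family is large enough. Reorder the columns so that this set is $[r]$. Given $\zeta$, choose members $F$ and $F_0$ whose indicators restrict to $\zeta$ and to $0$ on $[r]$. Then $w=\mathbf 1_F-\mathbf 1_{F_0}$ lies in $\ker H$, restricts to $\zeta$, and has at most $2\ell$ nonzero entries. ∎

## Appendix D: SCMs That Resist Omission

**The SCMs.** Fix $H$ from Lemma 4, a positive definite $r\times r$ matrix $\Gamma$, and $\varepsilon>0$. Define $\theta_\Gamma$ as follows.

- There are $m$ *base variables*. The first $r$ form $Z=X_{[r]}\sim\mathcal N(0,\Gamma)$. The others are independent $\mathcal N(0,\varepsilon^{-2})$ variables.
- For each nonzero row of $H$, a balanced binary tree of new variables computes that row's signed sum of base variables. A row with one nonzero entry gets one new variable.
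- The output of each tree is followed by a chain of $r^2$ copies.

Each new variable is a signed sum of at most two parents plus independent $\mathcal N(0,\varepsilon^2)$ noise. The number of variables satisfies $r^{14}\le d\le5m+4r^{10}\le r^{17}$.

For $x\in\mathbb R^d$, let $Dx$ list the residuals of the structural equations of the new variables. The linear map
$$
W_\varepsilon x=\big(x_{[r]},\ \varepsilon x_{[m]\setminus[r]},\ \varepsilon^{-1}Dx\big)
$$
is invertible. Under $\theta_\Gamma$,
$$
W_\varepsilon X\sim\mathcal N\big(0,\operatorname{diag}(\Gamma,I,I)\big). \tag{9}
$$

Every $w\in\mathbb R^m$ has a unique extension $\hat w\in\ker D$. Each base variable enters four trees of depth $O(\log r)$. If $Hw=0$, then $\hat w$ vanishes on the chains, so
$$
|\operatorname{supp}\hat w|\le C\log r\cdot|\operatorname{supp}w|. \tag{10}
$$

For $M\subseteq[d]$, define the subspace of concealed directions
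$$
E_M=\{y_{[r]}:y\in\ker D\cap\mathbb R^M\}.
$$
We claim that
$$
\dim E_M\le C|M|(\log r)/r\quad\text{for every }M. \tag{11}
$$
If $|M|>r^2$, this follows from $\dim E_M\le r$. Otherwise, let $y\in\ker D\cap\mathbb R^M$. A nonzero entry of $Hy_{[m]}$ would be repeated at $r^2+1$ coordinates of $y$. Hence $Hy_{[m]}=0$, and Lemma 4(b) applies.

**Lemma 5 (Forgery Is Cheap).** *Let $\Gamma$ and $\Gamma'$ have eigenvalues in $[1/100,2]$. For sufficiently small $\varepsilon$, there is a coupling of $\theta_\Gamma$ and $\theta_{\Gamma'}$ that differs in at most $Cr\log^3r$ entries with probability at least $1-d^{-2}$.*

*Proof.* Write $Z=V+\xi$, with $V\sim\mathcal N(0,\Gamma-I/100)$ and $\xi\sim\mathcal N(0,I/100)$. Take $V'\sim\mathcal N(0,\Gamma'-I/100)$. These three vectors are independent of each other and of the remaining noise variables. Put $v=V'-V$, so that $\mathbb E\|v\|^2\le4r$, and let $B=\lceil3\log_2d\rceil$.

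If $\|v\|_\infty<2^B$, binary expansion approximates $v$ to within $2^{-B}$ in each coordinate by
$$
\sum_{j=-B}^{B-1}2^j(\zeta_j^+-\zeta_j^-),\qquad \zeta_j^\pm\in\{0,1\}^r.
$$
Let $w\in\ker H$ be the same combination of the vectors from Lemma 4(a). If $\|v\|_\infty\ge2^B$, let $w=0$. Then $w$ takes finitely many values, none depending on $\varepsilon$, and
$$
\mathbb E\|w_{[r]}-v\|\le(\sqrt r+\mathbb E\|v\|^2)\,2^{-B}\le5rd^{-3}.
$$
By (10), the record $Y'=X+\hat w$ differs from $X$ in at most $Cr\log^3r$ entries.

Conditionally on $(V,V')$, the vector $W_\varepsilon Y'$ is Gaussian with covariance $\operatorname{diag}(I/100,I,I)$ and mean
$$
\big(V+w_{[r]},\ \varepsilon w_{[m]\setminus[r]},\ 0\big).
$$
Replacing this mean by $(V',0,0)$ would give exactly the law (9) for $\Gamma'$. The total variation distance between Gaussians of equal covariance is at most the Mahalanobis distance between their means. The distance from the law of $Y'$ to that of $\theta_{\Gamma'}$ is therefore at most
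$$
50rd^{-3}+\varepsilon\max\|w\|\le d^{-2}
$$
for small $\varepsilon$. A maximal coupling now changes $Y'$ into an exact sample $Y$, with $\mathbb P(Y\ne Y')\le d^{-2}$. ∎

Let $\phi_\Gamma$ be the density of $\mathcal N(0,\Gamma)$. For a subspace $E\subseteq\mathbb R^r$, put
$$
\psi_E(z)=\log\frac{\int_{z+E}\phi_\Gamma}{\int_{z+E}\phi_I}.
$$

**Lemma 6 (What the Modeler Sees).** *Fix $r$ and $\Gamma$, and let the true SCM be $\theta_\Gamma$. As $\varepsilon\to0$, uniformly over all missingness mechanisms,*
$$
J(\theta_\Gamma)-J(\theta_I)=\mathbb E\,\psi_{E_M}(Z)+o(1).
$$

*Proof.* Fix $M$, and put $u=W_\varepsilon x$ and $U_\varepsilon=W_\varepsilon\mathbb R^M$. Integrate out the hidden coordinates and change variables. The Jacobians cancel, giving
$$
\log\frac{\mathrm p(x_o;\theta_\Gamma)}{\mathrm p(x_o;\theta_I)}
=\log\frac{\int_{u+U_\varepsilon}\phi_{\operatorname{diag}(\Gamma,I,I)}}{\int_{u+U_\varepsilon}\phi_I}. \tag{12}
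$$
Each integral is the density of a Gaussian projected onto $U_\varepsilon^\perp$. Thus (12) is a polynomial of degree at most two in $u$, whose coefficients depend continuously on the subspace $U_\varepsilon$.

To find the limit of this subspace, consider
$$
F_2=\ker D\cap\mathbb R^M,\qquad F_1=\{y\in F_2:y_{[r]}=0\}.
$$
Choose a basis of $F_1$, extend it to a basis of $F_2$, and extend that to a basis of $\mathbb R^M$. Basis vectors of the three kinds satisfy, respectively,
$$
\varepsilon^{-1}W_\varepsilon y=(0,y_{[m]\setminus[r]},0),\qquad 
W_\varepsilon y\to(y_{[r]},0,0),\qquad 
\varepsilon W_\varepsilon y\to(0,0,Dy).
$$
The limits are linearly independent, because the three limiting maps are injective on $F_1$, $F_2/F_1$ and $\mathbb R^M/F_2$. Hence $U_\varepsilon$ converges to a product of three subspaces, whose first factor is $E_M$.

In the limit, both integrals in (12) factor, and their second and third factors cancel. The coefficients of (12) therefore converge to those of $\psi_{E_M}(u_{[r]})$. By (9), the law of $u$ does not depend on $\varepsilon$, so the convergence holds in $L^1$. Under any mechanism, the total error is at most the sum of these $L^1$ errors over the finitely many sets $M$. ∎

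*Proof of Theorem 2.* Let $\rho=0.99$. Let $\Gamma$ be block diagonal with $r/2$ blocks $\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}$. Realize it by the equations
$$
X_{2i}=\rho X_{2i-1}+\sqrt{1-\rho^2}\,\xi_i,\qquad 1\le i\le r/2,
$$
with independent standard normal $X_{2i-1}$ and $\xi_i$. Take $\theta_p=\theta_\Gamma$, which has the stated degree bounds.

Delete the edges $2i-1\to2i$. The KL-closest SCM on a subgraph keeps the true conditional law of each variable given its remaining parents [1, Appendix A]. Here that SCM is $\theta_\alpha=\theta_I$. By (9), condition (1) holds with $K=100$, and the KL-divergence is
$$
-\tfrac12\log\det\Gamma=\tfrac r4\log\tfrac1{1-\rho^2}\in[0.97r,\,r].
$$

Part 1 follows from Lemma 5. Its exceptional event contributes at most $d^2\cdot d^{-2}=1$ to $\mathbb E|S|^2$.

For part 2, let $E\subseteq\mathbb R^r$ have dimension $j$. Then $\int_{z+E}\phi_I\le(2\pi)^{-(r-j)/2}$. Pairing $v$ with $-v$ and using $\Gamma\succeq I/100$ gives
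$$
\int_{z+E}\phi_\Gamma
=\phi_\Gamma(z)\int_E\cosh(v^\top\Gamma^{-1}z)\,e^{-v^\top\Gamma^{-1}v/2}\,dv
\ge\phi_\Gamma(z)\Big(\frac{2\pi}{100}\Big)^{j/2}.
$$
Consequently,
$$
\psi_E(z)\ge-\tfrac12\log\det\Gamma-\tfrac12z^\top\Gamma^{-1}z-j\log10.
$$
This inequality is pointwise, so it remains valid when $E$ depends on the record. Since $\mathbb EZ^\top\Gamma^{-1}Z=r$, Lemma 6 shows that for small $\varepsilon$ and every mechanism,
$$
J(\theta_p)-J(\theta_\alpha)\ge0.47r-2.31\,\mathbb E\dim E_M-1.
$$
If $\mathbb E|M|\le cr^2/\log r$ with $c$ small enough, (11) gives $\mathbb E\dim E_M\le r/10$. The right side is then at least $r/5$ for large $r$. ∎

## Appendix E: Scope of the Quadratic Law

**Small KL-divergence.** In Appendix D, take $\Gamma=(1-\tau)I$ with $\tau=r^{-1/2}$, and keep the target $\theta_I$. The KL-divergence is $\frac r2(-\log(1-\tau)-\tau)\in[\frac14,\frac12]$.

With probability $\tau$, independently of the record, let the forger apply Lemma 5 with $\Gamma'=\Gamma+I$. Otherwise let it do nothing. Its output has covariance $\Sigma_\alpha$ and is a mixture of centered Gaussians with covariances at most $2\Sigma_\alpha$. It is therefore a forgery with $\sigma^2=2$ and $k^2=Cr^{3/2}\log^6r$.

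For $j=\dim E$, direct integration gives
$$
\psi_E(z)\ge-\frac{r-j}2\log(1-\tau)-\frac{\tau\|z\|^2}{2(1-\tau)}.
$$
By Lemma 6, $J(\theta_p)-J(\theta_\alpha)\ge\frac14-\tau\,\mathbb E\dim E_M-o(1)$. For small $\varepsilon$, a $\frac1{10}$-successful mechanism thus has $\mathbb E\dim E_M\ge\sqrt r/8$. By (11),
$$
\mathbb E|M|\ge cr^{3/2}/\log r\ge ck^2/\log^7k.
$$

**Conditioning.** Let $\gamma_i=\mathbb P(i\in S)$, and use the $\{i\}$-local matrices $A_i=e_i\,\mathbb E[(Y_i-X_i)(X+Y)^\top]$ in (2). If the eigenvalues lie in $[1/\kappa,1]$, then (3) applies directly to $X$ and $Y$. Applying it to rank-one projections and the event $i\in S$ gives
$$
\|A_i\|_{\bar\Sigma}\le\kappa\|A_i\|_F\le32\kappa\sigma^2\gamma_i\log(e/\gamma_i).
$$
Since $\sum_i\gamma_i\le k$, these norms sum to at most $C\kappa\sigma^2k\log(2d)$. If $\kappa\le d$, Lemma 3 gives cost $O(\kappa\Lambda k)$. If $\kappa>d$, hiding everything already meets that bound.

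**Non-Gaussian SCMs.** Let the $d$ bits be independent, with success probability $1/(2d)$ under the truth and $1/d$ under the target. The monotone coupling has $|S|\sim\mathrm{Bin}(d,1/(2d))$, so $\mathbb E|S|^2\le1$.

Each observed one contributes $-\log2$ to the log-likelihood ratio of the truth to the target. Each observed zero contributes at least $1/(2d)$. A record contains $1/2$ ones on average, so every mechanism satisfies
$$
J(\theta_p)-J(\theta_\alpha)\ge\frac{d-\mathbb E|M|-1/2}{2d}-\frac{\log2}2.
$$
This exceeds $1/10$ whenever $d\ge100$ and $\mathbb E|M|\le d/10$.
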